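# The Price of Common Event Tethering When Ranking Patients for a Rare Event

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common event tethering (CET) shrinks the coefficients of a rare event model toward those of a more common event. Its existing theory concerns coefficient error, for which James–Stein shrinkage gives a tether that never hurts. Clinical models, however, are judged by their AUC. We ask whether a tether can be harmless for AUC and, if not, what it must cost. We work with Gaussian features in the rare event limit and allow every data-driven linear score. We first show that no tether is harmless. We then determine the optimal trade-off in high dimensions. If the expected AUC may never fall by more than $\eta$, the best possible gain is the oracle gain times the power of a level-$\eta$ test that the two events are unrelated. An explicit choice of the similarity penalty attains this gain and meets its budget with any number of cases. Running the test and tethering upon rejection does exponentially more harm. With $p$ features fixed and $m$ cases, a first-order gain costs harm of exact order $m^{-(p+1)/2}$. Finally, if the similarity is known to be nonnegative, the full oracle gain is available in high dimensions with no harm at all.

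## 1 INTRODUCTION

A model for a rare clinical outcome must be learned from few cases, however large the cohort. Lanners et al. [2024] address this by penalizing the distance between its coefficients and those of a more common outcome. They give conditions under which this lowers the mean-squared error (MSE) of the coefficients. Their experiments measure how well patients are ranked, and they report that a tuned tether typically does no damage even when the two outcomes are unrelated.

It is natural to hope that this observation can be made a guarantee, so that tethering could be used by default. For MSE it can, because a James–Stein choice of the penalty improves on logistic regression (LR) whatever the common event may be. AUC depends only on the direction of the coefficient vector, and here the answer changes. Any gain for some pairs of events must be paid for with a loss for others. In this work, we compute that price and identify the prior knowledge that removes it.

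**Contributions.** Our results are the following.

- We show that every departure from untethered LR lowers the expected AUC for some pair of events (Theorem 4.1).
- We construct a data-driven penalty whose harm is at most any prescribed $\eta$, for every number of cases (Theorem 4.2).
- We find the largest gain compatible with harm $\eta$ in high dimensions and show that our penalty attains it (Theorem 4.3). Testing before tethering does not meet this budget (Proposition 4.4).
- We find the exact order of the price in fixed dimension (Theorem 4.5).
- We show that knowing the sign of the similarity makes the oracle gain free (Theorem 4.6).

Section 2 sets up the problem and reviews earlier work. Section 3 defines our penalty, and Section 4 states the results. All proofs are in Appendix A.

## 2 SETUP AND RELATED WORK

We observe $n$ independent patients with features $\mathbf x_i\sim N(0,I_p)$, where $p\ge5$. Up to scale, this is the feature distribution in the simulations of Lanners et al. [2024]. Any other known covariance can be removed by whitening. The rare event satisfies
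$$P(y_{i,1}=1\mid \mathbf x_i)=\sigma(\alpha_n+\theta'\mathbf x_i).$$
Two-step CET-LR maximizes the log-likelihood of this event over an intercept and a slope $\beta$, with penalty $\frac s2\|\beta-\hat\theta_2\|^2+\frac k2\|\beta\|^2$. Here $\hat\theta_2$ is the fitted slope of the common event. We leave the intercept unpenalized.

### 2.1 THE RARE EVENT LIMIT

Following Owen [2007], we let the cohort grow while the number of cases stays fixed. The next statement adapts his limit to the tether.

**Proposition 2.1** (Rare Event Limit of CET-LR). *Let $n\to\infty$ and $\alpha_n\to-\infty$, and condition on there being exactly $m\ge1$ cases, with feature mean $\bar{\mathbf x}$. Suppose that, given the cases, $\hat\theta_2\to\theta_2\ne0$ and the similarity penalty converges to a finite $s$, both in probability. Then the cases converge in total variation to independent $N(\theta,I_p)$ vectors, and the CET-LR slope equals*
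$$\frac{m\bar{\mathbf x}+s\theta_2}{m+s+k}+o_P(1).\tag{1}$$
*The AUC of the score $d'\mathbf x$ converges to $\Phi(\theta'd/\sqrt2)$, uniformly over unit vectors $d$.*

The two labels need not be conditionally independent. We work in this limit from now on, so the sufficient statistic is
$$Z=\sqrt m\,\bar{\mathbf x}\sim N(\sqrt m\,\theta,I_p).$$
Write $R=\|Z\|$ and $U=Z/R$. By Equation 1, untethered LR ranks patients along $U$, for every ridge penalty $k$. We also write
$$r=\|\theta\|,\quad v=\theta/r,\quad e=\theta_2/\|\theta_2\|,\quad \rho=v'e,\quad\lambda=\sqrt m\,r,\quad q=p-2 .$$
We call $r$ the signal strength and $\rho$ the event similarity.

### 2.2 GAIN AND HARM

A *rule* is a unit vector $d$ computed from $Z$, $\theta_2$ and independent randomness. By sufficiency, this covers every linear score computed from the cases and $\theta_2$, including those that use $L_1$ or cosine penalties or tune $s$ on held-out cases. The *gain* of a rule is its improvement in expected AUC,
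$$G(d,\theta)=\mathbb E_\theta\big[\Phi(\theta'd/\sqrt2)-\Phi(\theta'U/\sqrt2)\big].\tag{2}$$
Negative gain is *harm*. We fix an upper bound $\bar r$ on the signal strength, which amounts to assuming that no score has AUC above $\Phi(\bar r/\sqrt2)$. A rule is *$\eta$-safe* if $G(d,\theta)\ge-\eta$ whenever $\|\theta\|\le\bar r$.

Let $P_r$ be the joint law of $(\theta,Z)$ when $\theta$ is uniform on the sphere of radius $r$. Let $P_{r,\rho}$ be the joint law when $\theta$ is uniform among vectors with strength $r$ and similarity $\rho$. We denote the corresponding average gains by $G_r(d)$ and $G_{r,\rho}(d)$. For the rules we construct, $G(d,\theta)$ depends only on $(r,\rho)$, so it equals $G_{r,\rho}(d)$.

### 2.3 EARLIER APPROACHES

Penalties between task coefficients go back at least to Evgeniou and Pontil [2004] and Lapedriza et al. [2007]. Their limiting errors in high dimensions have been computed by Tiomoko et al. [2020] and Alrashdi et al. [2026]. Closest to our setting, Zhang et al. [2026] derive oracle transfer weights for linear discriminant analysis, together with consistent estimates of them. Shkolnik [2021] and Seong et al. [2026] show that James–Stein shrinkage asymptotically improves the direction of a sample eigenvector. The oracle gain below is a formula of this kind, and we do not regard it as new. Such limits show at best that the harm of a method tends to zero. They do not say whether it can equal zero, or how small it can be for a given gain.

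Optimizing performance in one region subject to a bound on worst-case risk is the program of Hodges and Lehmann [1952] and Bickel [1984]. Armstrong et al. [2023] develop it for scalar parameters and document the poor behavior of pre-testing. Our lower bounds use two classical ideas. The first is that a best equivariant rule under a compact group is Bayes [Eaton, 1989]. The second is a change of measure in the style of Brown and Low [1996]. Our upper bound uses the integration by parts of Stein [1981]. The main work is to construct a rule for which this identity controls the nonlinear quantity in Equation 2 down to the level of the lower bound.

## 3 BUDGETED TETHERING

### 3.1 TETHERING AS A ROTATION

Decompose $Z=Xe+Y$ with $Y\perp e$. Let $\varphi$ be the angle between $U$ and $e$, and set
$$t=\cot\varphi=X/\|Y\|,\qquad \tau=(e-\cos\varphi\,U)/\sin\varphi .$$
By Equation 1, a tether rotates $U$ toward $e$. Every angle $\delta\in[0,\varphi)$ can be obtained, since
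$$d=\cos\delta\,U+\sin\delta\,\tau\quad\text{corresponds to}\quad s=\frac{m\|\bar{\mathbf x}\|\sin\delta}{\|\theta_2\|\sin(\varphi-\delta)}.\tag{3}$$
For $X>0$, the positive-part James–Stein estimate $Xe+(1-q/\|Y\|^2)_+Y$ rotates $U$ by the angle $\delta^*\in(0,\varphi]$ given by
$$\cot\delta^*=\max\Big\{t,\ \frac{R^2-q}{qt}\Big\}.\tag{4}$$

### 3.2 THE BUDGETED RULE

Our rule damps $\delta^*$ according to the evidence that the events are related. Define the constants
$$L_0=\frac{\bar r^2}2,\quad L=1+L_0,\quad a=\frac{8L}{p-4},\quad t_1=a+\sqrt a,\quad t_2=t_1+q^{-1/2},$$
and let $\varphi_2=\operatorname{arccot}t_2$ and $K(\varphi)=e^{-L_0\varphi}\sin^q\varphi$. For a budget $\eta\in(0,1)$, put
$$\chi=\min\{1,\sqrt q\,(t-t_1)_+\},\qquad u=\frac{L(1+t_2^2)}{\eta}\,\frac{K(\varphi)}{K(\varphi_2)},\qquad H=u+4Lu^{1/(2L)}.$$
The *budgeted rule* $d_\eta$ takes $\delta=0$ if $t\le t_1$. Otherwise it takes the angle $\delta\in(0,\delta^*)$ with
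$$\cot(\delta/2)=\cot(\delta^*/2)+H/\chi.\tag{5}$$
It is implemented by running two-step CET-LR with the penalty in Equation 3. It uses neither $r$ nor $\rho$ and needs no validation set.

To interpret the rule, let $\pi(\varphi)$ be the probability that a uniformly random direction lies within angle $\varphi$ of $e$. This is the p-value for the hypothesis that the events are unrelated, and it is roughly $\sin^q\varphi$. When $\pi(\varphi)$ is far below $\eta$, the rule applies almost the whole James–Stein rotation. When $\pi(\varphi)$ is far above $\eta$ and $t>t_2$, it still applies a small rotation, of size roughly $\eta/\pi(\varphi)$.

## 4 THEORETICAL RESULTS

### 4.1 NO TETHER IS HARMLESS

The positive-part James–Stein estimator centered at $\theta_2$ has the form of Equation 1 with $k=0$ and a data-driven $s\in[0,\infty]$. Its MSE is smaller than that of $\bar{\mathbf x}$ for every $\theta$ [James and Stein, 1961; Stein, 1981]. Nothing similar holds for AUC.

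**Theorem 4.1** (No Free Tether). *For every rule $d$ and every $r>0$,*
$$G_r(d)\le-\frac{re^{-r^2/4}}{4\sqrt\pi}\;\mathbb E_r\Big[\frac{\lambda R}{p+\lambda R}\,\|d-U\|^2\Big].\tag{6}$$
*In particular, a rule that differs from untethered LR with positive probability does harm at some $\theta$ of every signal strength.*

### 4.2 FINITE SAMPLE SAFETY

**Theorem 4.2** (Safety of the Budgeted Rule). *For all $p\ge5$, $m\ge1$, $\eta\in(0,1)$ and $\|\theta\|\le\bar r$,*
$$G(d_\eta,\theta)\ge-\frac{\eta}{\sqrt{\pi m}}\min\Big\{1,\frac{\sqrt q}{\lambda}\Big\}.\tag{7}$$
*In particular, $d_\eta$ is $\eta$-safe.*

The bound has no remainder term, so it remains informative when $\eta$ is exponentially small. It holds for every similarity in $[-1,1]$.

### 4.3 THE OPTIMAL GAIN FOR A GIVEN HARM

We now fix $r\in(0,\bar r]$ and let $p\to\infty$ with $mr^2/p\to\gamma\in(0,\infty)$. We call this the *proportional regime*. For $\rho\in(0,1]$, define
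$$c_0=\sqrt{\frac\gamma{1+\gamma}},\qquad c_*=\sqrt{1-\frac{1-\rho^2}{1+\gamma(1-\rho^2)}},\qquad G^*=\Phi\Big(\frac{rc_*}{\sqrt2}\Big)-\Phi\Big(\frac{rc_0}{\sqrt2}\Big)>0 .$$
The *oracle gain* $G^*$ is the largest limiting value of $G_{r,\rho}$ for a rule that knows $(r,\rho)$ and faces no safety constraint (Lemma A.1). Let
$$\operatorname{Pow}(\eta)=P_{r,\rho}\big(\pi(\varphi)\le\eta\big)$$
be the power of the level-$\eta$ test of unrelatedness.

**Theorem 4.3** (Gain Equals Oracle Gain Times Power). *In the proportional regime, let $\eta=\eta_p$ be any sequence in $(0,1)$ and let $\rho\in(0,1]$.*

*(a) Every sequence of rules with $G_r(d)\ge-\eta$, and hence every sequence of $\eta$-safe rules, satisfies*
$$G_{r,\rho}(d)\le G^*\operatorname{Pow}(\eta)+o(1).\tag{8}$$

*(b) The budgeted rule satisfies $G_{r,\rho}(d_\eta)=G^*\operatorname{Pow}(\eta)+o(1)$.*

*(c) Suppose that $p^{-1}\log(1/\eta)\to b$, and let*
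$$b^*=-\tfrac12\log(1-\rho^2c_0^2)=\tfrac12\log\frac{1+\gamma}{1+\gamma(1-\rho^2)}.\tag{9}$$
*Then $\operatorname{Pow}(\eta)\to1$ if $b<b^*$, and $\operatorname{Pow}(\eta)\to0$ if $b>b^*$.*

The price of tethering is therefore $e^{-pb^*+o(p)}$. An exponentially larger budget buys the whole oracle gain, and an exponentially smaller one buys nothing. Equation 8 also describes the transition between the two cases. A single rule is optimal for all $(r,\rho)$, although the competitors in part (a) may be designed for one particular pair.

The form of Equation 8 suggests a simpler rule $d^{\rm test}$, which rotates by $\delta^*$ if $\pi(\varphi)\le\eta$ and otherwise returns $U$. This rule has the same limiting gain, but it is far from $\eta$-safe.

**Proposition 4.4** (Testing Before Tethering). *In the proportional regime, let $\eta=e^{-bp}$ with $b>0$. At the similarity $\rho=c_0\sqrt{1-e^{-2b}}$,*
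$$G_{r,\rho}(d^{\rm test})\le-\exp\Big\{-\frac p2\log\frac{e^{2b}+\gamma}{1+\gamma}+o(p)\Big\}.\tag{10}$$

This harm is exponentially larger than $\eta$. For small $b$ it is about $\eta^{1/(1+\gamma)}$. It occurs at a *positive* similarity, where the test rejects only on samples that exaggerate the resemblance between the events. The budgeted rule compensates for such samples with the small rotations it makes on the others.

### 4.4 FIXED DIMENSION

Lanners et al. [2024] analyze a fixed number of features. In that regime the expected AUC of untethered LR is within $O(1/m)$ of the optimum, so a gain of order $1/m$ is the most one can ask for.

**Theorem 4.5** (The Price in Fixed Dimension). *Fix $p\ge5$ and $r\in(0,\bar r]$, and let $m\to\infty$.*

*(a) If $G_{r,1}(d)\ge\epsilon/m$ for a fixed $\epsilon>0$, then $G_r(d)\le-c\,m^{-(p+1)/2}$ for all large $m$, where $c=c(p,r,\epsilon)>0$.*

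*(b) For $\eta=m^{-(p-1)/2}$, there are constants $\epsilon,C>0$ such that, for all large $m$, $G_{r,1}(d_\eta)\ge\epsilon/m$ and $G(d_\eta,\theta)\ge-Cm^{-(p+1)/2}$ whenever $\|\theta\|=r$.*

The unavoidable harm is thus of much smaller order than the gain, and first-order asymptotics cannot detect it.

### 4.5 KNOWING THE SIGN OF THE SIMILARITY

Clinical knowledge may indicate that the risk factors of the two events do not, on balance, act in opposite directions. This means $\rho\ge0$. Define $d^+$ to be $d_\eta$ with $\eta=\exp(-p^{2/3})$ when $X\ge0$, and to be $Y/\|Y\|$ when $X<0$. The second case is also a tether, with $\delta=\varphi-\pi/2$.

**Theorem 4.6** (A Free Tether Under a Sign Constraint). *Let $m/p$ converge to a finite positive limit, and fix $0<\underline r\le\bar r$.*

*(a) For all large $p$, we have $G(d^+,\theta)>0$ simultaneously for every $\theta$ with $\underline r\le\|\theta\|\le\bar r$ and $\rho\ge0$. Moreover, $G_{r,\rho}(d^+)\to G^*$ for every $r\in[\underline r,\bar r]$ and $\rho\in(0,1]$.*

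*(b) Fix $\epsilon\in(0,1)$ and $r\in(0,\bar r]$. Suppose a sequence of rules does no harm at any $\theta$ with strength $r$ and similarity at least $-\epsilon$. Then $G_{r,\rho}(d)\to0$ for every $\rho\in(0,1]$ with $\rho c_0<\epsilon$.*

Part (b) shows that the constraint $\rho\ge0$ cannot be relaxed by any fixed amount. Part (a) is consistent with the simulations of Lanners et al. [2024], in which the similarity was always nonnegative.

### 4.6 EXTENSION TO NONLINEAR SCORES

Neural versions of CET produce nonlinear scores. The impossibility of a free improvement extends to these, provided the untethered baseline is also allowed to be nonlinear. The appropriate baseline is $f_0(\mathbf x)=\bar{\mathbf x}'\mathbf x+\|\mathbf x\|^2/(2m)$. Quadratic corrections of this kind are familiar from invariant classification [Das Gupta, 1965].

**Proposition 4.7** (No Free Nonlinear Tether). *Let $f$ be any measurable score computed from $Z$, $\theta_2$ and independent randomness. If its expected AUC is at least that of $f_0$ at every $\theta$ with $\|\theta\|=r$, then the two expected AUCs are equal at every such $\theta$.*

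## 5 CONCLUSION

A tether can be harmless for coefficient error, but without prior knowledge it cannot be harmless for AUC. We have determined the smallest harm at which it can help and given a penalty that achieves it.

**Choosing the Common Event.** In high dimensions, an expert does not need to know how similar two events are, because the budgeted rule adapts to this. What matters is whether the similarity can be negative. Ruling that out removes the price entirely.

**Limitations & Future Work.** Our results concern expected AUC, Gaussian features and the limit of Proposition 2.1, in which the common event is estimated without error. We have not bounded the additional error in a finite cohort, and we report no experiments. The constants in Equation 5 were chosen to keep the proof short, and they make the rule conservative at moderate $p$. For nonlinear scores we prove only the qualitative statement. The exact gain available under a constraint $\rho\ge-\epsilon$ remains open, as does the price of choosing among several common events.

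## A PROOFS FOR SECTIONS 2 AND 4

Throughout, let $\psi(x)=\Phi(rx/\sqrt2)$ and $\Delta=\psi(v'd)-\psi(v'U)$, so that the gain is $\mathbb E\Delta$. On $[-1,1]$,
$$\psi'_{\min}:=\frac{re^{-r^2/4}}{2\sqrt\pi}\le\psi'\le\frac r{2\sqrt\pi}.$$
We write $v=\rho e+\bar\rho w$, where $\bar\rho=\sqrt{1-\rho^2}$ and $w\perp e$ is a unit vector. For fixed $\theta$, the variables $X\sim N(\lambda\rho,1)$ and $Y$ are independent. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 2.1

Let $g$ be the $N(0,I_p)$ density. Given the labels, the features are independent. Cases have density proportional to $\sigma(\alpha_n+\theta'\mathbf x)g(\mathbf x)$, and controls have density proportional to $(1-\sigma(\alpha_n+\theta'\mathbf x))g(\mathbf x)$. Since $e^{-\alpha}\sigma(\alpha+\theta'\mathbf x)\uparrow e^{\theta'\mathbf x}$ as $\alpha\to-\infty$, these laws converge in total variation to $N(\theta,I_p)$ and $N(0,I_p)$. The AUC limit follows. We may also couple the cases so that they equal fixed $N(\theta,I_p)$ vectors with probability tending to one, and then condition on those vectors.

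Write the fitted intercept as $\beta_0-\log n$. Up to a constant, the log-likelihood is
$$m(\beta_0+\beta'\bar{\mathbf x})-\sum_{i=1}^n\log\big(1+e^{\beta_0+\beta'\mathbf x_i}/n\big).$$
By Chebyshev's inequality and $|\log(1+x)-x|\le x^2/2$ for $x\ge0$, the sum converges in probability to $e^{\beta_0+\|\beta\|^2/2}$. After maximizing over $\beta_0$, the limiting penalized objective is, up to a constant,
$$m\beta'\bar{\mathbf x}-\tfrac{m+k}2\|\beta\|^2-\tfrac s2\|\beta-\theta_2\|^2.$$
Its unique maximizer is given by Equation 1. If concave functions converge pointwise in probability to a function with a unique maximizer, then their maximizers converge to it in probability [Newey and McFadden, 1994, Theorem 2.7]. $\square$

### A.2 Proof of Theorem 4.1

Condition on $Z$ and $d$. Under $P_r$, the posterior density of $v$ on the unit sphere is $h(v'U)$, where $h(x)\propto e^{\lambda Rx}$. If $d\neq U$, the reflection that exchanges $U$ and $d$ preserves surface measure. Hence
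$$-\mathbb E[\Delta\mid Z,d]=\frac12\int\big(\psi(v'U)-\psi(v'd)\big)\big(h(v'U)-h(v'd)\big)\,dv .$$
The two factors have the same sign. The right side is therefore at least $\psi'_{\min}$ times the same expression with $\psi$ replaced by the identity. That expression equals
$$\mathbb E[v'(U-d)\mid Z,d]=A\,(1-U'd)=\tfrac12A\|d-U\|^2,$$
where $\mathbb E[v\mid Z]=AU$ and $A=I_{p/2}(\lambda R)/I_{p/2-1}(\lambda R)$ is a ratio of modified Bessel functions. The Bessel recurrence gives
$$\frac1A=\frac p{\lambda R}+\frac{I_{p/2+1}(\lambda R)}{I_{p/2}(\lambda R)}\le\frac p{\lambda R}+1 .$$
Taking expectations proves Equation 6. $\square$

### A.3 Proof of Theorem 4.2

**Step 1: integration by parts.** Let $F=d-U$ and
$$W=\int_0^1\exp\{-(\theta'(U+\xi F))^2/4\}\,d\xi\in(0,1].$$
Then $\Delta=W\theta'F/(2\sqrt\pi)$.

Stein's identity states that $\mathbb E[(Z-\mathbb EZ)'V]=\mathbb E[\operatorname{div}V]$ for a bounded vector field $V$ that is locally absolutely continuous on almost every line parallel to a coordinate axis and satisfies $\mathbb E\|\nabla V\|<\infty$. We apply it to $V=WF$ and check the conditions in Step 4. Writing $\partial_F$ for the derivative along $F$, we obtain
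$$2\sqrt{\pi m}\;G(d_\eta,\theta)=\mathbb E[J],\qquad J=W(Z'F-\operatorname{div}F)-\partial_FW.\tag{11}$$
On $\{t<t_1\}$ we have $J=0$. In Steps 2 and 3 we work at points of differentiability in $\{t>t_1\}$, where $0<\delta<\delta^*\le\varphi<\pi/2$. Subscripts $R$ and $\varphi$ denote partial derivatives.

**Step 2: polar coordinates.** We have $F=-(1-\cos\delta)U+\sin\delta\,\tau$, and $\tau$ points in the direction of decreasing $\varphi$. The volume element is proportional to $R^{p-1}\sin^q\varphi\,dR\,d\varphi$. Therefore
$$R(Z'F-\operatorname{div}F)=qt\sin\delta-(R^2-p+1)(1-\cos\delta)+\cos\delta\;\delta_\varphi+R\sin\delta\;\delta_R.\tag{12}$$

Since $\|U+\xi F\|\le1$, differentiating $W$ gives
$$|\partial_FW|\le L_0W\max\{\|\partial_FU\|,\|\partial_Fd\|\}.$$
The vectors $U$, $d$ and $F$ lie in the plane spanned by $e$ and $Z$. In this plane, $U$ and $d$ make angles $\varphi$ and $\varphi-\delta$ with $e$. Also $\partial_F\varphi=-\sin\delta/R$ and $\partial_FR=-(1-\cos\delta)$. It follows that
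$$R|\partial_FW|\le L_0W\big\{\sin\delta+\sin\delta\,|\delta_\varphi|+(1-\cos\delta)R|\delta_R|\big\}.\tag{13}$$

Put $\omega=\cot(\delta/2)$ and $\kappa=1-\cos\delta=2/(1+\omega^2)$. Then $\sin\delta=\kappa\omega$, $\delta_\varphi=-\kappa\omega_\varphi$ and $\delta_R=-\kappa\omega_R$. Equations 12 and 13, together with $R^2-p+1\le R^2-q$ and $\sin\delta+L_0\kappa\le L$, give $J\ge W\kappa N/R$, where
$$N=(qt-L_0)\omega-(R^2-q)-(1+L_0\sin\delta)|\omega_\varphi|-LR|\omega_R|.$$

**Step 3: bounding $N$.** Let $\omega^*=\cot(\delta^*/2)$, so that $\omega=\omega^*+H/\chi$. Both $H$ and $\chi$ depend on $\varphi$ alone. Hence
$$N\ge N_1+N_2/\chi-LH|\chi_\varphi|/\chi^2,$$
where
$$N_1=(qt-L_0)\omega^*-(R^2-q)-(1+L_0\sin\delta)|\omega^*_\varphi|-LR|\omega_R^*|,$$
$$N_2=(qt-L_0)H-(1+L_0\sin\delta)|H_\varphi|.$$

*We first show $N_1\ge0$.* Let $z=\cot\delta^*$, so that $\omega^*=z+\sqrt{1+z^2}\ge2z$. By Equation 4,
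$$R^2-q\le qtz\le qt\omega^*/2.$$
On both branches of Equation 4, $|z_\varphi|=z(t+1/t)$ and $R|z_R|\le2z+2/t$. Since $d\log\omega^*/dz=(1+z^2)^{-1/2}$,
$$|\omega^*_\varphi|\le\omega^*(t+1/t),\qquad R|\omega^*_R|\le\omega^*(2+2/t).\tag{14}$$
Moreover, $(t+1/t)\sin\delta\le(t+1/t)\sin\varphi\le1+1/t$. Therefore
$$\frac{N_1}{\omega^*}\ge\frac{qt}2-L_0-\Big(t+\frac1t\Big)-L_0\Big(1+\frac1t\Big)-L\Big(2+\frac2t\Big)\ge\frac{p-4}2\,t-4L\Big(1+\frac1t\Big).$$
The last expression is nonnegative exactly when $t(t-a)\ge a$. This holds for $t\ge t_1=a+\sqrt a$.

*We next show $N_2\ge0$.* Let $\tilde u=u^{1/(2L)}$. We have $(\log u)_\varphi=qt-L_0$, which is positive because $qt_1\ge8L$. Thus
$$H_\varphi=(qt-L_0)(u+2\tilde u).$$
Since $\sin\delta\le2/\omega\le2/u$, we have $u\sin\delta\le\min\{u,2\}\le2\tilde u$. Hence
$$(1+L_0\sin\delta)(u+2\tilde u)\le u+2L_0\tilde u+2L\tilde u\le H,$$
which gives $N_2\ge0$.

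*Finally, we bound the remaining term.* It vanishes unless $t_1<t<t_2$. In that band, $|\chi_\varphi|\le\sqrt q(1+t_2^2)$. Since $u$ increases with $\varphi$ and $\varphi>\varphi_2$ there, we also have $H\ge u\ge L(1+t_2^2)/\eta$. Using $\kappa\le2\chi^2/H^2$, we obtain
$$\kappa LH|\chi_\varphi|/\chi^2\le2L|\chi_\varphi|/H\le2\eta\sqrt q.\tag{15}$$
Combining these bounds with Equation 11 and $W\le1$ gives
$$G(d_\eta,\theta)\ge-\eta\sqrt{\frac q{\pi m}}\;\mathbb E\big[R^{-1}\mathbf 1\{t_1<t<t_2\}\big].\tag{16}$$

**Step 4: regularity and conclusion.** The function $\tan(\delta/2)=\chi/(\chi\omega^*+H)$, extended by zero, is locally Lipschitz away from the line $\mathbb Re$. Almost every line parallel to a coordinate axis misses $\mathbb Re$. Equations 14 and 15 and the formula for $H_\varphi$ give $|\delta_\varphi|\le C/\sin\varphi$ and $R|\delta_R|\le C$, with $C$ not depending on $Z$. Hence $\|\nabla(WF)\|\le C/\|Y\|$, which is integrable. This justifies Equation 11.

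The variable $R^2$ is noncentral chi-squared, so $\mathbb ER^{-2}=\mathbb E(q+2M)^{-1}$ with $M\sim\text{Poisson}(\lambda^2/2)$. This is at most $1/q$, and it is also at most $\mathbb E(2M+2)^{-1}\le\lambda^{-2}$. Equation 7 now follows from Equation 16 and the Cauchy–Schwarz inequality. $\square$

### A.4 Proof of Theorem 4.3

We first identify the oracle gain.

**Lemma A.1.** *In the proportional regime, under $P_{r,\rho}$ with $\rho\in(0,1]$, we have $v'U\to c_0$ and $\cos\varphi\to\rho c_0$ in probability. Every sequence of rules satisfies $v'd\le c_*+o_P(1)$. The rotation by $\delta^*$ satisfies $v'd\to c_*$ in probability.*

*Proof.* The first two limits follow from $R^2/p\to1+\gamma$, $v'Z/\sqrt p\to\sqrt\gamma$ and $X/\sqrt p\to\rho\sqrt\gamma$. They imply $t\to t_\infty$, where $t_\infty^2=\gamma\rho^2/(1+\gamma\bar\rho^2)\le\gamma$. They also imply
$$v'\tau=\frac{\rho-\cos\varphi\;v'U}{\sin\varphi}\to\frac{c_0t_\infty}{\gamma},\qquad (v'U)^2+(v'\tau)^2\to c_0^2\Big(1+\frac{t_\infty^2}{\gamma^2}\Big)=c_*^2 .$$

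Let $v_\perp$ be the component of $v$ orthogonal to $e$ and $Z$. Given $Z$ and $d$, it is spherically symmetric in a space of dimension $q$. Hence $\mathbb E(v_\perp'd)^2\le1/q$, and
$$v'd\le\{(v'U)^2+(v'\tau)^2\}^{1/2}+|v_\perp'd|=c_*+o_P(1).$$

Finally, $\cot\delta^*\to\max\{t_\infty,\gamma/t_\infty\}=\gamma/t_\infty$, which is the limit of $v'U/v'\tau$. Thus $\cos\delta^*\,v'U+\sin\delta^*\,v'\tau\to c_*$. $\square$

**The power, and part (c).** Let $T=-q\log\sin\varphi$ and $\ell=\log(1/\eta)$. Define
$$\mathcal A_-=\{T\le\ell-\log^2p\},\qquad\mathcal A_+=\{T\ge\ell+\log^2p\}.$$
By Lemma A.1, $T/p\to b^*$ in probability. We have
$$\pi(\varphi)=\int_0^\varphi\sin^qx\,dx\Big/\int_0^\pi\sin^qx\,dx ,$$
so $-\log\pi(\varphi)=T+O(\log p)$, uniformly for $\varphi$ in compact subsets of $(0,\pi/2)$.

With probability tending to one, $X$ and $\|Y\|$ lie between fixed positive multiples of $\sqrt p$. In that range, $\partial T/\partial X=qX/R^2\ge c\sqrt p$. Given $Y$, the condition $|T-\ell|<\log^2p$ then confines $X$ to an interval of length $o(1)$. The density of $X$ is bounded, so
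$$P_{r,\rho}(\mathcal A_-\cup\mathcal A_+)\to1,\qquad\operatorname{Pow}(\eta)=P_{r,\rho}(\mathcal A_+)+o(1).\tag{17}$$
Part (c) follows.

**Part (b).** Since $qt_2^2=O(1)$, we have $\log u=\ell-T+O(1)$. Also $\chi=1$ with probability tending to one. On $\mathcal A_+$ we have $H\to0$, so $\delta-\delta^*=o_P(1)$, and Lemma A.1 gives $\Delta=G^*+o_P(1)$. On $\mathcal A_-$ we have $H\to\infty$, so $\delta\to0$ and $\Delta\to0$. Since $|\Delta|\le1$, Equation 17 proves part (b).

**Part (a).** Let $\Lambda$ be the density of the law of $Z$ under $P_{r,\rho}$ with respect to its law under $P_r$. Both laws are invariant under orthogonal maps that fix $e$. Hence $\Lambda$ is the ratio of the two densities of $(X,R^2)$.

Under $P_{r,\rho}$ this density is at most one, because $X$ and $\|Y\|^2$ are independent and each has density at most one.

Under $P_r$, the direction $U$ is uniform and independent of $R$. The density of $\cos\varphi$ is therefore at least $\frac12\sin^{p-3}\varphi\ge\frac12e^{-T}$. Let $h$ be the density of $R^2$, which is the same under both laws. We obtain
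$$\Lambda\le2Re^T/h(R^2).$$

Let $\mathcal E=\{p/2\le R^2\le2(1+\gamma)p,\ h(R^2)\ge p^{-2}\}$. The first condition holds with probability tending to one, and the second removes probability $O(1/p)$ from it. On $\mathcal E$, for large $p$, we have $\Lambda\le p^3e^T$ and $\lambda R/(p+\lambda R)\ge c$.

Theorem 4.1 and the assumption $G_r(d)\ge-\eta$ give $\mathbb E_r[\|d-U\|^2\mathbf 1_{\mathcal E}]\le C\eta$. Changing measure,
$$\mathbb E_{r,\rho}\big[\|d-U\|^2\mathbf 1_{\mathcal E\cap\mathcal A_-}\big]\le p^3e^{\ell-\log^2p}\,C\eta=Cp^3e^{-\log^2p}\to0 .$$
Since $\psi$ is Lipschitz, $\mathcal A_-$ contributes $o(1)$ to the gain. On $\mathcal A_+$, Lemma A.1 gives $\Delta\le G^*+o_P(1)$. Equation 17 completes the proof. $\square$

### A.5 Proof of Proposition 4.4

The rejection region is $\{\varphi\le\varphi_p\}$, where $\varphi_p\to\varphi_0$ and $\sin\varphi_0=e^{-b}$. The chosen similarity is $\rho=c_0\cos\varphi_0$.

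Let $Z_\perp$ be the component of $Z$ orthogonal to $e$ and $w$. The vector $S=(e'Z,w'Z,\|Z_\perp\|)/\sqrt p$ has independent coordinates, two Gaussian and one chi-distributed. It satisfies a large deviation principle with speed $p$ and good rate function
$$I(x)=\tfrac12(x_1-\sqrt\gamma\rho)^2+\tfrac12(x_2-\sqrt\gamma\bar\rho)^2+\tfrac12(x_3^2-1)-\log x_3 .$$
This function is strictly convex. We minimize it over the limiting rejection region, which is the convex cone $\{x_1\ge\cot\varphi_0\,\|(x_2,x_3)\|\}$. Put
$$B=\frac{\bar\rho^2}{\sin^2\varphi_0}=\frac{e^{2b}+\gamma}{1+\gamma},\qquad x^\circ=\Big(\sqrt{1+\gamma}\cos\varphi_0,\ \frac{\sqrt\gamma\,\bar\rho}B,\ \frac1{\sqrt B}\Big).$$
Then $\|x^\circ\|^2=1+\gamma$, so $x^\circ$ lies on the boundary of the cone. Moreover,
$$\nabla I(x^\circ)=\Big(\frac{\cos\varphi_0}{\sqrt{1+\gamma}},\ (1-B)x_2^\circ,\ (1-B)x_3^\circ\Big).$$
Because $B-1=\cot^2\varphi_0/(1+\gamma)$, this gradient is a positive multiple of the inward normal. Hence $x^\circ$ is the unique minimizer, and substitution gives $I(x^\circ)=\frac12\log B$.

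Comparing with cones of angle slightly above and below $\varphi_0$ shows that the test rejects with probability $B^{-p/2}e^{o(p)}$. It also shows that $S\to x^\circ$ in probability conditionally on rejection.

At $x^\circ$ we have $v'U=c_0$ and $v'\tau=(\rho-c_0\cos\varphi_0)/\sin\varphi_0=0$. By Equation 4, $\delta^*$ converges conditionally to some $\delta^\circ\in(0,\pi/2)$. Given rejection, the mean of $\Delta$ therefore tends to $\psi(c_0\cos\delta^\circ)-\psi(c_0)<0$. Without rejection, $\Delta=0$. $\square$

### A.6 Proof of Theorem 4.5

When $\rho=1$ we have $v=e$ and $\|U-e\|\le2\|Z-\lambda e\|/\lambda$.

**Part (a).** Let $\mathcal E=\{\|Z-\lambda e\|\le M\}$. We always have
$$\Delta\le\psi(1)-\psi(e'U)\le C\|Z-\lambda e\|^2/m.$$
We can therefore fix $M$ so large that $\mathcal E^c$ contributes at most $\epsilon/(2m)$ to the gain.

Since $U'(d-U)\le0$, we have $e'(d-U)\le\|e-U\|\|d-U\|$. Thus $\Delta\le Cm^{-1/2}\|d-U\|$ on $\mathcal E$. The assumed gain and the Cauchy–Schwarz inequality now give
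$$\mathbb E_{r,1}[\|d-U\|^2\mathbf 1_{\mathcal E}]\ge c/m .$$

Under $P_r$, the event $\|v-e\|\le1/\lambda$ has probability at least $cm^{-(p-1)/2}$. Given any such $v$, the density of $Z$ is at least $c$ on $\mathcal E$. Under $P_{r,1}$, the density of $Z$ is at most one. Therefore
$$\mathbb E_r[\|d-U\|^2\mathbf 1_{\mathcal E}]\ge cm^{-(p+1)/2}.$$
For large $m$ we have $\lambda R/(p+\lambda R)\ge\frac12$ on $\mathcal E$, so Theorem 4.1 gives the claim.

**Part (b).** The bound on harm is Equation 7. When $v=e$, a rotation by $\delta\in[0,\varphi]$ gives $\Delta\ge0$.

The event $\{|X-\lambda|\le1,\ 1\le\|Y\|\le2\}$ has a fixed positive probability. On it, for large $m$, we have $\chi=1$, and each of $t$, $\cot(\delta^*/2)$, $u$ and $H$ is of exact order $\sqrt m$. Hence $\delta$ and $\varphi$ are of exact order $m^{-1/2}$, and
$$\Delta\ge\psi'_{\min}\{\cos(\varphi-\delta)-\cos\varphi\}=2\psi'_{\min}\sin(\varphi-\delta/2)\sin(\delta/2)\ge c/m .\qquad\square$$

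### A.7 Proof of Theorem 4.6

**Part (a).** All constants below are uniform over $\underline r\le r\le\bar r$ and $0\le\rho\le1$. On this set, $\lambda$ is of exact order $\sqrt p$ and $\psi'_{\min}\ge c$. Put $D=e^{-\lambda^2\rho^2/2}$.

The contribution of $\{X\ge0\}$ to the gain is $G(d_\eta,\theta)$, because $d_\eta=U$ on $\{X<0\}$. The Chernoff bound with parameter $\lambda\rho$ gives
$$P(t<t_2\mid Y)\le De^{\lambda\rho t_2\|Y\|}\le De^{C\|Y\|},$$
since $\lambda t_2=O(1)$. Gaussian concentration and $\mathbb E\|Y\|=O(\sqrt p)$ give $\mathbb Ee^{2C\|Y\|}=e^{O(\sqrt p)}$. Also $R\ge\|Y\|$ and $\mathbb E\|Y\|^{-2}\le1$. Equation 16 and the Cauchy–Schwarz inequality then yield
$$G(d_\eta,\theta)\ge-D\exp(C\sqrt p-p^{2/3}).\tag{18}$$

Now consider $\{X<0\}$, and let $\zeta=w'Y/\|Y\|$. Since $\rho\ge0$ and $|\cos\varphi|\ge1-\sin\varphi$,
$$v'd^+-v'U=\rho|\cos\varphi|+\bar\rho\zeta(1-\sin\varphi)\ge(\rho+\bar\rho\zeta)(1-\sin\varphi).$$
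For suitable constants, the event $\mathcal G=\{\|Y\|\le C\sqrt p,\ \rho+\bar\rho\zeta\ge c\}$ has probability at least $1-e^{-cp}$ for large $p$. The norm bound follows from Gaussian concentration. If $\rho\ge4/5$, then $\rho+\bar\rho\zeta\ge1/5$ always. If $\rho<4/5$, then $\bar\rho>3/5$, and $w'Y\sim N(\lambda\bar\rho,1)$ exceeds $\lambda/2$ except with exponentially small probability.

The event $\mathcal G$ depends only on $Y$, so it is independent of $X$. We use three bounds.

- On $\mathcal G\cap\{X<0\}$, we have $\Delta\ge0$.
- On $\mathcal G\cap\{-2\le X\le-1\}$, we have $1-\sin\varphi\ge\frac12\cos^2\varphi\ge c/p$, so $\Delta\ge c/p$. This event has probability at least $De^{-C\sqrt p}$.
- On $\mathcal G^c\cap\{X<0\}$, we have $\Delta\ge-1$. This event has probability at most $De^{-cp}$.

Adding these contributions to Equation 18 gives
$$G(d^+,\theta)\ge D\big\{e^{-C\sqrt p}-e^{-cp}-e^{C\sqrt p-p^{2/3}}\big\},$$
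which is positive for large $p$.

For fixed $\rho>0$, we have $d^+=d_\eta$ with probability tending to one. Theorem 4.3 with $b=0$ gives $G_{r,\rho}(d^+)\to G^*$.

**Part (b).** On the sphere of radius $r$, harm can occur only where the similarity is below $-\epsilon$, and it is at most one there. That cap has probability $\eta=(1-\epsilon^2)^{p/2}e^{o(p)}$, so $G_r(d)\ge-\eta$. Apply parts (a) and (c) of Theorem 4.3 with $b=-\frac12\log(1-\epsilon^2)$, which exceeds $b^*$ when $\rho c_0<\epsilon$. This gives $G_{r,\rho}(d)\le o(1)$. By assumption, $G_{r,\rho}(d)\ge0$. $\square$

### A.8 Proof of Proposition 4.7

Under $P_r$ and given $Z$, the density of a new case relative to the control density $N(0,I_p)$ is
$$\mathbb E\big[e^{\theta'\mathbf x-r^2/2}\mid Z\big]\ \propto\ \int_{\|\theta\|=r}e^{\theta'(\mathbf x+m\bar{\mathbf x})}\,d\theta .$$
This is an increasing function of $\|\mathbf x+m\bar{\mathbf x}\|$, and hence of $f_0(\mathbf x)$. Ranking by the density ratio maximizes AUC, because it orders every pair of points in the more probable way. The average gain of $f$ over $f_0$ on the sphere is therefore at most zero.

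This gain is continuous in $\theta$, since it is the expectation of a bounded function of Gaussian vectors whose means are linear in $\theta$. A continuous nonnegative function with nonpositive average on the sphere is identically zero. $\square$
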